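\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\1}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\title{A Short Proof of the Orlicz Condition for Convergence of
Differential Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Godavarti (2026) proved that if probability densities $f_n$ converge
in measure to a density $f$ of finite entropy, and
$\sup_n \int f_n \Psi(\abs{\log f_n}) < \infty$ for one convex
superlinear $\Psi \geq 0$, then the differential entropies converge.
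His proof establishes uniform integrability and tightness, first of
the densities and then of the entropy integrands, and applies Vitali's
theorem. We prove the result from the inequality $\log x \leq x-1$ and
one application of dominated convergence. Uniform integrability,
tightness and the convexity of $\Psi$ play no part. When $\Psi$ is
convex and strictly increasing with $\Psi(0)=0$, the same estimate
bounds the entropy difference of two densities in terms of their
$\Psi$-moments and their total variation distance. We also give a
short proof of Godavarti's characterization of entropy convergence on
domains of finite measure, for densities of finite entropy that
converge in measure.
\end{abstract}

\begin{IEEEkeywords}
Differential entropy, convergence in measure, Orlicz condition,
dominated convergence, modulus of continuity.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

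What must be known about a convergent sequence of probability
densities $f_n \to f$ before one can pass to the limit in
$H(f_n) = -\int f_n \log f_n$? Some hypothesis is needed, because a
vanishing amount of mass can carry a fixed amount of entropy if it is
packed densely enough or spread thinly enough.

For almost everywhere convergent densities, Godavarti and
Hero~\cite{GH} showed that a uniform bound on
$\int f_n \abs{\log f_n}^{\alpha}$ suffices for any fixed $\alpha>1$.
Piera and Parada~\cite{PP} assumed instead that $f_n/f$ is uniformly
bounded. Ghourchian, Gohari, and Amini~\cite{GGA} obtained a modulus
of continuity in total variation for densities with a common upper
bound and a common moment bound.

Godavarti~\cite[Thm.~8]{G} derived the qualitative part of all three
results from a single theorem. If $f_n \to f$ in measure, $H(f)$ is
finite, and
\begin{equation}\label{eq:orlicz}
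  C := \sup_n \int f_n\, \Psi\bigl(\abs{\log f_n}\bigr) < \infty
\end{equation}
for a convex nondecreasing $\Psi$ with $\Psi(0)=0$ and
$\Psi(t)/t \to \infty$, then $H(f_n) \to H(f)$. His proof, the only
one we know in the literature, has four stages. It shows that
$f_n \to f$ in $L^1$, deduces that $\{f_n\}$ is uniformly integrable
and tight, transfers both properties to $\{f_n\abs{\log f_n}\}$, and
invokes Vitali's theorem.

We replace these stages by one estimate. The difference
$a\log a - b\log b$ equals $(a-b)\log\max\{a,b\}$ up to an error of at
most $\abs{a-b}$. Hence $\log f_n$ matters only where $f_n > f$, and
only with weight $f_n-f$. This excess has the same mass as the deficit
$(f-f_n)^+$, which lies below the fixed function $f$. That is enough
for dominated convergence.

The ingredients are old, and our contribution is only the argument
assembled from them. Trading the excess for the deficit is the idea of
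Scheff\'e's lemma~\cite{Scheffe}, and it also appears
in~\cite[Lem.~4]{G}. The bound $t \leq T+\varepsilon\Psi(t)$ is the
easy half of the de~la Vall\'ee Poussin criterion~\cite{dVP}; compare
the $\varepsilon$-splitting of Brezis and Lieb~\cite{BL}. Entropy
differences are estimated through a pointwise inequality for $t\log t$
in~\cite[Thm.~17.3.3]{CT} and in~\cite{GGA}, but that inequality needs
bounded arguments. We claim no novelty for the one used here: an
integrated entropy comparison of the same form is used by Ky and
Dang~\cite[Sec.~5.2]{KD} in their study of log-concave densities.

\subsection*{Contributions}

\begin{enumerate}
\item \textbf{A short proof of the Orlicz condition}
  (Section~\ref{sec:orlicz}):
  We prove~\cite[Thm.~8]{G} in full, for any nonnegative superlinear
  Borel function $\Psi$ (Theorem~\ref{thm:orlicz}). The whole argument
  is Lemma~\ref{lem:scalar} and the proof of that theorem.

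\item \textbf{Bounded domains}
  (Section~\ref{sec:bounded}):
  For densities of finite entropy converging in measure on a set of
  finite measure, we reprove that the entropies converge exactly when
  $\{f_n\abs{\log f_n}\}$ is uniformly integrable
  (Theorem~\ref{thm:UI}). A shift by $1/e$ removes the separate
  treatment of positive and negative parts in~\cite[Thm.~7]{G}.

\item \textbf{Earlier conditions, with rates}
  (Section~\ref{sec:recover}):
  For convex, strictly increasing $\Psi$ with $\Psi(0)=0$, our estimate
  is quantitative (Corollary~\ref{cor:modulus}). It gives the order of
  the bound in~\cite{GGA}, which the method of~\cite{G} did not
  recover. It also gives the condition of~\cite{PP} directly.
\end{enumerate}

The counterexample in~\cite{G} to the Godavarti--Hero conjecture is an
explicit computation, and we do not revisit it.

\section{Preliminaries}\label{sec:prelim}

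\subsection{Notation}

Integrals are taken with respect to Lebesgue measure $\lambda$ over a
measurable set $\Omega \subset \Rd$, which may be all of $\Rd$. A
\emph{pdf} is a measurable $f:\Omega\to[0,\infty)$ with $\int f=1$. We
call $H(f)$ \emph{finite} if $\int f\abs{\log f}<\infty$. Logarithms
are natural, $t^+=\max\{t,0\}$, and a product with a zero factor is
zero even if another factor involves $\log 0$. For pdfs $f_n$ and $f$
we write
\[
  u_n = f_n\log f_n - f\log f .
\]
When both entropies are finite, $\int u_n = H(f)-H(f_n)$.

\subsection{Classical tools}

We use the dominated convergence theorem, and the fact that a sequence
converging in measure has a subsequence converging almost everywhere
(a.e.) to the same limit~\cite[Thms.~2.24 and~2.30]{Folland}. A
sequence of numbers tends to zero if each of its subsequences has a
further subsequence that does. All our hypotheses pass to
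subsequences. So, whenever we show that an integral tends to zero,
\emph{we may and do assume that $f_n\to f$ a.e.} In particular, the
results also hold with a.e.\ convergence as the hypothesis.

\subsection{A scalar inequality}

\begin{lemma}\label{lem:scalar}
For all $a,b\geq 0$ there is $\theta\in[0,1]$ such that
\[
  a\log a - b\log b = (a-b)\bigl(\log\max\{a,b\}+\theta\bigr).
\]
\end{lemma}

\begin{proof}
By symmetry let $a\geq b$. If $b=0$ or $b=a$, take $\theta=0$.
Otherwise the left side is $(a-b)\log a + b\log(a/b)$, and
$0\leq b\log(a/b)\leq a-b$ because $\log x\leq x-1$.
\end{proof}

\section{The Orlicz Condition}\label{sec:orlicz}

\begin{theorem}[cf.\ {\cite[Thm.~8]{G}}]\label{thm:orlicz}
Let $f_n$ and $f$ be pdfs with $f_n\to f$ in measure and $H(f)$
finite. Let $\Psi:[0,\infty)\to[0,\infty)$ be a Borel function with
$\Psi(t)/t\to\infty$ as $t\to\infty$, and assume~\eqref{eq:orlicz}.
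Then every $H(f_n)$ is finite and $\int\abs{u_n}\to0$. In particular,
$H(f_n)\to H(f)$.
\end{theorem}

\begin{proof}
The excess $p_n=(f_n-f)^+$ and the deficit $q_n=(f-f_n)^+$ satisfy
$p_n\leq f_n$ and $q_n\leq f$. Also $\int p_n=\int q_n$, since
$\int f_n=\int f$. By Lemma~\ref{lem:scalar},
\begin{equation}\label{eq:pointwise}
  \abs{u_n}\leq p_n\bigl(1+\abs{\log f_n}\bigr)
              + q_n\bigl(1+\abs{\log f}\bigr).
\end{equation}
Given $\varepsilon>0$, choose $T>0$ such that
$t\leq T+\varepsilon\Psi(t)$ for all $t\geq0$. Then
$p_n\abs{\log f_n}\leq Tp_n+\varepsilon f_n\Psi(\abs{\log f_n})$.
Integrating~\eqref{eq:pointwise} and replacing $\int p_n$ by
$\int q_n$ gives
\begin{equation}\label{eq:main}
  \int\abs{u_n}\leq \varepsilon C
     +\int q_n\bigl(2+T+\abs{\log f}\bigr).
\end{equation}
The last integrand is at most $f\,(2+T+\abs{\log f})$, which is
integrable, so $H(f_n)$ is finite. The integrand also tends to zero
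a.e. By dominated convergence,
$\limsup_n\int\abs{u_n}\leq\varepsilon C$, and $\varepsilon$ was
arbitrary.
\end{proof}

Tightness never arises because the last integral in~\eqref{eq:main}
does not record where the excess mass sits. That mass may concentrate
or escape to infinity, but its amount can be measured under~$f$.

\begin{remark}\label{rem:finite}
The hypothesis that $H(f)$ is finite can be dropped. With
$\varepsilon$ and $T$ as above,
$\int f_n\abs{\log f_n}\leq T+\varepsilon C$. Fatou's lemma along an
a.e.\ convergent subsequence gives the same bound for~$f$.
\end{remark}

\begin{remark}\label{rem:exact}
Lemma~\ref{lem:scalar} also shows what can go wrong
without~\eqref{eq:orlicz}. Let $f_n\to f$ in measure, with $H(f)$ and
all $H(f_n)$ finite. Keeping the sign of the term $p_n\log f_n$, we get
\[
  \int\abs{u_n-p_n\log f_n}\leq\int q_n\bigl(2+\abs{\log f}\bigr)\to0 .
\]
Thus on any $\Omega$, bounded or not, $H(f_n)\to H(f)$ if and only if
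$\int (f_n-f)^+\log f_n\to0$.
\end{remark}

\section{Bounded Domains}\label{sec:bounded}

The two results of~\cite{G} whose statements involve uniform
integrability also need only dominated convergence. Put
$g_n=f_n\abs{\log f_n}$ and $g=f\abs{\log f}$.

\begin{definition}\label{def:UI}
A sequence of integrable functions $g_n\geq0$ is \emph{uniformly
integrable} if every $\varepsilon>0$ admits an $M>0$ with
$\sup_n\int_{\{g_n>M\}}g_n\leq\varepsilon$. It is \emph{tight} if every
$\varepsilon>0$ admits a set $K$ of finite measure with
$\sup_n\int_{\Omega\setminus K}g_n\leq\varepsilon$.
\end{definition}

The definition in~\cite{G} also asks for a uniform $L^1$ bound. This
follows from the two properties together, since
$\int g_n\leq 2\varepsilon+M\lambda(K)$.

\begin{theorem}[cf.\ {\cite[Lem.~5 and Thm.~7]{G}}]\label{thm:UI}
Let $f_n$ and $f$ be pdfs of finite entropy with $f_n\to f$ in measure.
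\begin{enumerate}
\item[\textup{(i)}] If $\{g_n\}$ is uniformly integrable and tight,
  then $H(f_n)\to H(f)$.
\item[\textup{(ii)}] If $\lambda(\Omega)<\infty$, then
  $H(f_n)\to H(f)$ if and only if $\{g_n\}$ is uniformly integrable.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i):} We write out the standard argument behind Vitali's
theorem. Given $\varepsilon$, take $M$ and $K$ from
Definition~\ref{def:UI} and let $E_n=\{g_n>M\1_K\}$. Then
$\int_{E_n}g_n\leq2\varepsilon$. Since $\abs{u_n}\leq g_n+g$,
\[
  \abs{u_n}\leq g_n\1_{E_n}+\min\bigl\{\abs{u_n},\,M\1_K+g\bigr\}.
\]
The integral of the minimum tends to zero by dominated convergence, so
$\limsup_n\int\abs{u_n}\leq2\varepsilon$.

\medskip\noindent
\textbf{(ii):} Sufficiency is (i) with $K=\Omega$. Conversely, suppose
$H(f_n)\to H(f)$. Since $t\log t\geq-1/e$, we have
$(-u_n)^+\leq g+1/e$, which is integrable on $\Omega$. Dominated
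convergence gives
\[
  \int\abs{u_n}=H(f)-H(f_n)+2\int(-u_n)^+\to0 .
\]
Where $g_n>M$ we have $g_n\leq2g_n-M\leq2\abs{u_n}+(2g-M)^+$. Hence
\[
  \int_{\{g_n>M\}}g_n\leq2\int\abs{u_n}+\int(2g-M)^+ .
\]
The right side is at most $\varepsilon$ once $n$ and $M$ are large.
Each $g_n$ is integrable, so enlarging $M$ covers the finitely many
remaining~$n$.
\end{proof}

\section{Recovering Existing Results}\label{sec:recover}

\subsection{A modulus of continuity}

If two densities obey the same convex moment bound,
then~\eqref{eq:pointwise} gives a rate.

\begin{corollary}\label{cor:modulus}
Let $\Psi:[0,\infty)\to[0,\infty)$ be convex and strictly increasing
with $\Psi(0)=0$. Let $f_1,f_2$ be pdfs with
$\int f_i\Psi(\abs{\log f_i})\leq C$ for $i=1,2$, and let
$\delta=\frac12\norm{f_1-f_2}_1>0$. Then both entropies are finite and
\begin{equation}\label{eq:modulus}
  \abs{H(f_1)-H(f_2)}\leq2\delta\bigl(1+\Psi^{-1}(C/\delta)\bigr).
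\end{equation}
\end{corollary}

\begin{proof}
The entropies are finite because $\Psi(t)\geq t\Psi(1)$ for $t\geq1$.
The function $p=(f_1-f_2)^+$ has mass $\delta$ and satisfies
$p\leq f_1$. Jensen's inequality for the pdf $p/\delta$ gives
\[
  \Psi\Bigl(\frac1\delta\int p\,\abs{\log f_1}\Bigr)
  \leq\frac1\delta\int p\,\Psi\bigl(\abs{\log f_1}\bigr)
  \leq\frac C\delta .
\]
So $\int p\,(1+\abs{\log f_1})\leq\delta(1+\Psi^{-1}(C/\delta))$. The
same holds with the indices exchanged. Add the two bounds and
use~\eqref{eq:pointwise} for the pair $f_1,f_2$.
\end{proof}

\subsection{The conditions of Godavarti--Hero and
Ghourchian--Gohari--Amini}

With $\Psi(t)=t^\alpha$ and $\alpha>1$, Theorem~\ref{thm:orlicz} is
the fixed-exponent condition of~\cite{GH}, and the bound
in~\eqref{eq:modulus} becomes
$2\delta+2C^{1/\alpha}\delta^{1-1/\alpha}$. An exponential $\Psi$
handles bounded densities with a bounded moment.

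\begin{corollary}[cf.\ {\cite[Thm.~1]{GGA}}]\label{cor:GGA}
Fix $\beta,m,v>0$ and put $s=\beta/(2\beta+2d)$. There is a constant
$C=C(d,\beta,m,v)$ with the following property. If $f_1,f_2$ are pdfs
on $\Rd$ with $f_i\leq m$ and $\int\abs{x}^\beta f_i\leq v$, and
$\delta=\frac12\norm{f_1-f_2}_1>0$, then
\[
  \abs{H(f_1)-H(f_2)}
  \leq2\delta\bigl(1+s^{-1}\log(1+C/\delta)\bigr).
\]
\end{corollary}

\begin{proof}
We have $f_i\,e^{s\abs{\log f_i}}\leq m^sf_i+f_i^{1-s}$. H\"older's
inequality with the weight $1+\abs{x}^\beta$ gives
\[
  \int f_i^{1-s}\leq(1+v)^{1-s}
  \Bigl(\int\bigl(1+\abs{x}^\beta\bigr)^{-(1-s)/s}\Bigr)^{s}.
\]
The last integral is finite, since $\beta(1-s)/s=\beta+2d>d$. Apply
Corollary~\ref{cor:modulus} with $\Psi(t)=e^{st}-1$.
\end{proof}

This is the order $\delta\log(1/\delta)$ obtained in~\cite{GGA}. We
have not tried to match the explicit constants there.

\subsection{The condition of Piera--Parada}

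\begin{corollary}[cf.\ \cite{PP}]\label{cor:PP}
Let $f_n$ and $f$ be pdfs with $f_n\to f$ in measure and $H(f)$
finite. If $f_n\leq Af$ a.e.\ for all $n$, with a constant $A\geq1$,
then $H(f_n)\to H(f)$.
\end{corollary}

\begin{proof}
Both $\abs{f_n-f}\leq Af$ and $f\leq\max\{f_n,f\}\leq Af$ hold a.e. By
Lemma~\ref{lem:scalar}, $\abs{u_n}\leq Af\,(1+\log A+\abs{\log f})$,
and dominated convergence applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For densities converging in measure to a density of finite entropy,
only the excess $(f_n-f)^+$ can obstruct convergence of the entropies.
A superlinear moment bound on $\abs{\log f_n}$ controls that excess
through its mass alone. This proves Godavarti's Orlicz theorem with a
single use of dominated convergence (Theorem~\ref{thm:orlicz}), and
gives a rate under the convexity assumptions of
Corollary~\ref{cor:modulus}. The argument compares densities
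pointwise, so, like that of~\cite{G}, it says nothing about sequences
that converge only in distribution.

\end{document}
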